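# Scalability Limits of Distributed Estimators for Time-Varying Interconnected Systems: Optimal Decoupling and the Exact Rate–Overshoot Trade-Off

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed modified Riccati equation (DMRE) for large-scale interconnected systems (LISs) inflates each local covariance by a degree-dependent decoupling variable. This paper asks whether the resulting loss can be avoided. We consider time-varying LISs with $n$ states and at most $d-1$ out-neighbors per subsystem that admit, in hindsight, local gains with a block-diagonal Lyapunov function of rate $\gamma<1$. The actual local gains must be computed from the model alone, with at most a fixed preview of it. Guarantees concern the worst-case Euclidean error and are required for every bound on the conditioning of the Lyapunov function. In this setting, exponential stability with size-independent constants is achievable if and only if $\gamma\sqrt d<1$. The DMRE attains this threshold, and neither centralized nor randomized gain computation improves it. More generally, an error bound of order $n^\alpha\lambda^k$, with $0\le\alpha\le1/2$, is achievable if $\lambda>\gamma d^{1/2-\alpha}$ and impossible if $\lambda<\gamma d^{1/2-\alpha}$. For $\alpha>0$ it is attained by a new Kalman-like estimator that weights error responses by path counts.

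**Index Terms:** Distributed estimation, large-scale interconnected systems, scalability, fundamental limits.

## I. Introduction

Power networks and vehicle formations are examples of large-scale interconnected systems (LISs), in which many subsystems act on one another through a sparse graph. A natural estimator for an LIS lets each subsystem predict its state from its neighbors' estimates and correct the prediction with its own measurement. The difficulty lies in choosing the local gains. The local errors are correlated, and in a time-varying LIS a gain must be chosen before it is known how the remaining error will be passed on. Moreover, a guarantee for a large network is most useful when its constants do not grow with the network [1].

Several ways of choosing the gains are available. The filters in [2] and [3] optimize one step ahead using the global error covariance. Farina and Carli [4] avoided cross-covariances by multiplying local covariances by out-degrees, and tighter bounds were sought through linear matrix inequalities in [5]. In [6], local constraints force the closed-loop matrix to be a Euclidean contraction. Hu et al. [7] introduced the distributed modified Riccati equation (DMRE) for time-varying LISs with arbitrary topology. They proved exponential stability when the DMRE is bounded and the decoupling variable is $\sqrt{|\mathbb O_i|+1}$, where $\mathbb O_i$ is the set of out-neighbors. They also proved boundedness under sufficiently weak coupling. Recently, [8] analyzed localized ensemble filters for weakly coupled time-invariant systems, and [9] studied the conservatism of stability certificates that see only a compressed model.

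Three matters are not settled by these works. i) The decoupling variable comes from a Cauchy–Schwarz inequality, so it could be an artifact of the analysis, or a cost of computing the gains locally. ii) There is no lower bound that applies to every way of computing the local gains. iii) It is not known what can be guaranteed once the degree penalty exceeds the stability margin. For a single subsystem there is no penalty, since the causal Kalman filter is stable under uniform detectability [10].

We compare causal gains with the best block-diagonal design made in hindsight, whose rate is denoted by $\gamma$. Let $d$ bound $|\mathbb O_i|+1$, and let $n$ be the total state dimension. The following is shown about what can be achieved:

- If $\gamma\sqrt d<1$, the DMRE is bounded and its estimator is exponentially stable, with constants independent of $n$ (Theorem 1).
- For $0<\alpha\le1/2$, a path-weighted estimator attains overshoot $O(n^\alpha)$ with any rate above $\gamma d^{1/2-\alpha}$ (Theorem 2). It uses only neighbor-to-neighbor messages, although these may grow with $n$. For bounded subsystem dimensions and graphs of subexponential growth, it attains any rate above $\gamma$ with size-independent constants (Corollary 1).

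The main result is that the general bounds cannot be improved:

- Consider any rule that computes local gains from the model with a fixed preview, even a centralized or randomized rule. There are LISs on which its error is amplified by $\gamma^kn^{(1-\epsilon)/2}$ at some time $k\le(1+\epsilon)\log_dn$ (Theorem 3). The conditioning of these LISs is large but independent of $n$.
- Hence the threshold $\gamma\sqrt d=1$ of the DMRE is optimal. Beyond it, the optimal worst-case overshoot exponent is $\log_d(\gamma\sqrt d)$ (Corollary 2).

The covariance inequality behind Theorem 1 is that of [4] and [7]. Theorem 2 uses Stein's interpolation method [11]; see [12] for Schatten norms. The elimination rounds behind Theorem 3 are in the spirit of lower bounds for online assignment [13], and the passage from a random LIS to a fixed one is Yao's averaging argument [14]. We have not found the threshold, the trade-off, or the path-weighted estimator in earlier work.

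*Notations.* Symmetric matrices are compared in the semidefinite order. $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_p$ is the Schatten $p$-norm, so $\|\cdot\|_2$ is the Frobenius norm. $\mathrm{Diag}_i(X_i)$ has diagonal blocks $X_i$, and $[X;Y]$ stacks $X$ above $Y$. $\delta_{ij}$ is the Kronecker delta.

## II. Block-Diagonal Detectability

Let $A(k)=[A_{ij}(k)]$ and $C(k)=\mathrm{Diag}_i(C_i(k))$ be partitioned according to $s$ subsystems of dimensions $n_i$, with $n=\sum_in_i$. Define
$$\mathbb N_i(k)\triangleq\{i\}\cup\{j:A_{ij}(k)\ne0\},\qquad \mathbb O_i(k)\triangleq\{j\neq i:A_{ji}(k)\ne0\},$$
and $d_i(k)\triangleq|\mathbb O_i(k)|+1$.

**Definition 1.** Let $d\ge2$ be an integer, $0<\gamma<1$ and $\kappa\ge1$. An LIS of any size belongs to $\mathcal C(d,\gamma,\kappa)$ if, at all times:

1. $d_i(k)\le d$ for all $i$, $\|A(k)\|\le\kappa$ and $\|C(k)\|\le\kappa$;
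2. there are block-diagonal $L(k)$ and $W(k)$ with $\|L(k)\|\le\kappa$ and $I\le W(k)\le\kappa I$ such that
$$F^\top(k)W(k+1)F(k)\le\gamma^2W(k),\qquad F(k)\triangleq\big(I-L(k+1)C(k+1)\big)A(k).\tag{1}$$

The pair $(L,W)$ is called a *certificate*. With $\nu\triangleq(1+\kappa^2)^2+\kappa^2$, it satisfies
$$(I-LC)(I-LC)^\top+LL^\top\le\nu I.\tag{2}$$

**Remark 1.** The gains $L(k)$ give the rate $\gamma$ with size-independent constants, but they may depend on the whole future of the model. Block-diagonal Lyapunov functions are the natural benchmark here, as the analyses in [6] and [7, Theorem 1] rest on them.

## III. Problem Formulation

Consider the LIS
$$x_i(k)=\sum_{j\in\mathbb N_i(k-1)}A_{ij}(k-1)x_j(k-1)+w_i(k-1),\qquad z_i(k)=C_i(k)x_i(k)+v_i(k),\tag{3}$$
and the estimator structure of [7],
$$\hat x_i(k)=\bar x_i(k)+K_i(k)\big(z_i(k)-C_i(k)\bar x_i(k)\big),\qquad \bar x_i(k)=\sum_{j}A_{ij}(k-1)\hat x_j(k-1).\tag{4}$$
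Let $\hat e=x-\hat x$ and $K=\mathrm{Diag}_i(K_i)$. Let $\Phi(k,t)$ be the transition matrix generated by $(I-K(k+1)C(k+1))A(k)$. Set $\xi(0)\triangleq\hat e(0)$ and $B(0)\triangleq I$. For $t\ge1$, set
$$\xi_i(t)\triangleq[w_i(t-1);v_i(t)],\qquad B_i(t)\triangleq[I-K_i(t)C_i(t),\,-K_i(t)],\qquad B(t)\triangleq\mathrm{Diag}_i(B_i(t)).$$
Then
$$\hat e(k)=\sum_{t=0}^kH(k,t)\xi(t),\qquad H(k,t)\triangleq\Phi(k,t)B(t).\tag{5}$$

**Definition 2.** A *design with preview* $\tau\ge0$ computes $K_1(k),\dots,K_s(k)$ as measurable functions of $\{A(t-1),C(t):1\le t\le k+\tau\}$, the parameters $(d,\gamma,\kappa)$ and a random seed. Its computation and communication are unrestricted. It is given neither the measurements nor a certificate.

**Definition 3.** Fix $d$, $\gamma$ and $\tau$. A pair $(\alpha,\lambda)\in[0,1/2]\times(0,1)$ is *achievable* if, for every $\kappa$, there are a design with preview $\tau$ and a constant $c$ such that
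$$\big(\mathrm E\|\hat e(k)\|^2\big)^{1/2}\le c\,n^\alpha\sum_{t=0}^k\lambda^{k-t}\|\xi(t)\|\tag{6}$$
for all LISs in $\mathcal C(d,\gamma,\kappa)$, all deterministic sequences $\xi$ and all $k$. The expectation is over the seed. The case $\alpha=0$ is called *scalable stability*.

Both designs below form a matrix $\bar P_i(k)\ge I$ and then set
$$K_i=\bar P_iC_i^\top(C_i\bar P_iC_i^\top+I)^{-1},\qquad P_i=(I-K_iC_i)\bar P_i(I-K_iC_i)^\top+K_iK_i^\top,\tag{7}$$
with $P_i(0)=I$. The DMRE of [7], with unit noise weights, is (7) together with
$$\bar P_i(k+1)=\vartheta_i^2(k)\sum_{j}A_{ij}(k)P_j(k)A_{ij}^\top(k)+I,\tag{8}$$
where $\vartheta_i(k)$ is the decoupling variable. We write $P=\mathrm{Diag}_i(P_i)$ and $\bar P=\mathrm{Diag}_i(\bar P_i)$. Our goal is to determine the achievable pairs.

## IV. Achievable Rates and Overshoots

### A. Scalable stability of the DMRE

**Theorem 1.** Consider an LIS in $\mathcal C(d,\gamma,\kappa)$ and the gains (7), (8). Suppose that $\lambda>\gamma\sqrt d$ and
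$$d_i(k+1)\le\lambda^2\vartheta_i^2(k)\le d\quad\text{for all }i,k.$$
Then there are $\rho>0$ and $\eta\in(0,1)$, depending only on $(d,\gamma,\kappa,\lambda)$, such that
$$P(k)\le\rho I,\qquad\|H(k,t)\|\le\sqrt{d\rho}\,(\lambda\eta)^{k-t}.$$

*Proof.* Step 1. Bound the DMRE. Let $\beta=\gamma^2d/\lambda^2<1$, $\rho=\kappa\nu/(1-\beta)$ and $X=W^{-1}$. Inequality (1) is equivalent to $F(k)X(k)F^\top(k)\le\gamma^2X(k+1)$. Its $i$th diagonal block reads
$$\sum_jF_{ij}(k)X_j(k)F_{ij}^\top(k)\le\gamma^2X_i(k+1).$$
We have $P(0)\le\rho X(0)$. If $P(k)\le\rho X(k)$, then Lemma A1 and (2) give
$$P_i(k+1)\le\vartheta_i^2(k)\sum_jF_{ij}(k)P_j(k)F_{ij}^\top(k)+\nu I\le(\beta\rho+\kappa\nu)X_i(k+1)=\rho X_i(k+1).$$
Hence $P(k)\le\rho I$ for all $k$. By (8), $\bar P(k)\le\bar pI$ with $\bar p=1+d\kappa^2\rho/\lambda^2$. Put $\eta^2=1-1/\bar p$, so that $\bar P-I\le\eta^2\bar P$.

Step 2. Bound the error. Let $\Delta(k)=\mathrm{Diag}_i(d_i(k)I)$. At time $k$, the Cauchy–Schwarz inequality gives, for every vector $y$,
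$$y^\top A\Delta^{-1}PA^\top y=\sum_j\frac1{d_j}\Big\|\sum_{i\in\mathbb O_j\cup\{j\}}P_j^{1/2}A_{ij}^\top y_i\Big\|^2\le\sum_iy_i^\top\Big(\sum_jA_{ij}P_jA_{ij}^\top\Big)y_i .$$
Together with (8) and $\vartheta_i^{-2}(k)\le\lambda^2/d_i(k+1)$, this yields
$$A(k)\Delta^{-1}(k)P(k)A^\top(k)\le\lambda^2\eta^2\Delta^{-1}(k+1)\bar P(k+1).\tag{9}$$
We claim that
$$H(k,t)H^\top(k,t)\le d(\lambda\eta)^{2(k-t)}\Delta^{-1}(k)P(k).$$
For $k=t$ this holds because $B(t)B^\top(t)\le P(t)$ and $\Delta(t)\le dI$. It passes from $k$ to $k+1$ by (9) and $(I-KC)\bar P(I-KC)^\top\le P$. The claim and Step 1 give the stated bound. ∎

**Remark 2.** For $\lambda=1$, Theorem 1 covers the rule $\vartheta_i(k)=\sqrt{|\mathbb O_i(k+1)|+1}$ of [7], which has preview one. That rule is therefore scalably stable whenever $\gamma\sqrt d<1$. The constant choice $\vartheta_i=\sqrt d/\lambda$ needs no preview.

### B. A path-weighted estimator

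Fix $\alpha\in(0,1/2]$ and put
$$\theta\triangleq1-2\alpha,\qquad p\triangleq1/(2\alpha)=1/(1-\theta).$$
Let $N_{ij}(k,t)$ count the paths from subsystem $j$ at time $t$ to subsystem $i$ at time $k$:
$$N_{ij}(t,t)=\delta_{ij},\qquad N_{ij}(k+1,t)=\sum_{l\in\mathbb N_i(k)}N_{lj}(k,t).$$
By induction, $H_{ij}(k,t)=0$ whenever $N_{ij}(k,t)=0$, and
$$\sum_iN_{ij}(k,t)\le d^{k-t}.\tag{10}$$
Terms with a zero path count are omitted from all weighted sums below.

The design has a discount $\vartheta>0$ and a window length $T\ge2$. Let $\mathbb T(k)=\{t\ge0:k-T<t\le k\}$. Subsystem $i$ stores $N_{ij}(k,t)$ and $H_{ij}(k,t)$ for $t\in\mathbb T(k)$. At time $k$, it uses the tables of its in-neighbors to compute
$$\bar H_{ij}(k,t)=\sum_lA_{il}(k-1)H_{lj}(k-1,t),\qquad t\in\mathbb T(k),\ t<k,$$
$$\bar P_i(k)=I+\sum_{t\in\mathbb T(k),\,t<k}\ \sum_j\frac{\vartheta^{2(k-t)}}{N_{ij}(k,t)^\theta}\,\bar H_{ij}(k,t)\bar H_{ij}^\top(k,t).\tag{11}$$
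It then obtains $K_i(k)$ from (7), and sets $H_{ij}(k,t)=(I-K_i(k)C_i(k))\bar H_{ij}(k,t)$ and $H_{ij}(k,k)=\delta_{ij}B_i(k)$. These are the blocks of the matrices in (5), and (7) becomes
$$P_i(k)=\sum_{t\in\mathbb T(k)}\sum_j\frac{\vartheta^{2(k-t)}}{N_{ij}(k,t)^\theta}\,H_{ij}(k,t)H_{ij}^\top(k,t).\tag{12}$$
The design is deterministic and has no preview. The next proposition explains the choice of weights.

**Proposition 1.** Let $F=[F_{il}]$ satisfy $\|F\|\le\gamma$ and $F_{il}=0$ for $l\notin\mathbb N_i$. Let $G=[G_{i\omega}]$ be a block matrix, and let $N_{i\omega}\ge0$ be numbers such that $G_{i\omega}=0$ whenever $N_{i\omega}=0$. Define $G^+=FG$, $N^+_{i\omega}=\sum_{l\in\mathbb N_i}N_{l\omega}$ and
$$\mathfrak P(G,N)\triangleq\mathrm{Diag}_i\Big(\sum_\omega N_{i\omega}^{-\theta}G_{i\omega}G_{i\omega}^\top\Big).$$
Then $\|\mathfrak P(G^+,N^+)\|_p\le\gamma^2\|\mathfrak P(G,N)\|_p$.

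*Proof.* Let $Y_i$ be the block row with entries $Y_{i\omega}=N_{i\omega}^{-\theta/2}G_{i\omega}$, taken as zero if $N_{i\omega}=0$. Let $Y=\mathrm{Diag}_i(Y_i)$, and define $Y^+$ in the same way from $(G^+,N^+)$. Since $\mathfrak P(G,N)=YY^\top$, it suffices to prove $\|Y^+\|_{2p}\le\gamma\|Y\|_{2p}$.

For $z\in\mathbb C$, define a linear map on complex block-diagonal matrices $Z$ of the same shape as $Y$ by
$$\mathfrak T_z(Z)_{i\omega}=\sum_{l\in\mathbb N_i:\,N_{l\omega}>0}\Big(\frac{N_{l\omega}}{N^+_{i\omega}}\Big)^{z/2}F_{il}Z_{l\omega}.$$
Then $Y^+=\mathfrak T_\theta(Y)$. The family is entire in $z$ and bounded on the strip $0\le\mathrm{Re}\,z\le1$.

Let $\mathrm{Re}\,z=0$. For each $\omega$, the column $[Z_{1\omega};\dots;Z_{s\omega}]$ is multiplied by $D'FD$, where $D$ and $D'$ are diagonal with entries of modulus $0$ or $1$. Thus $\|\mathfrak T_z(Z)\|_2\le\gamma\|Z\|_2$.

Let $\mathrm{Re}\,z=1$. The $i$th block of $\mathfrak T_z(Z)$ equals
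$$[F_{i1},\dots,F_{is}]\,Z\,[D_{i1};\dots;D_{is}].$$
Here $D_{il}$ is diagonal. Its $\omega$th block is $(N_{l\omega}/N_{i\omega}^+)^{z/2}I$ if $l\in\mathbb N_i$ and $N_{l\omega}>0$, and is zero otherwise. The definition of $N^+$ gives $\sum_lD_{il}^*D_{il}\le I$. Thus $\|\mathfrak T_z(Z)\|\le\gamma\|Z\|$.

Lemma A2 now applies, with $2/(1-\theta)=2p$. ∎

**Theorem 2.** Let $0<\alpha\le1/2$ and $\gamma d^{1/2-\alpha}<\lambda<1$, and choose $d^{\theta/2}/\lambda<\vartheta<1/\gamma$. There are a constant $c$ and a window length $T=O(1+\log n)$ such that, for every LIS in $\mathcal C(d,\gamma,\kappa)$, the gains (7), (11) satisfy
$$\|H(k,t)\|\le c\,n^\alpha\lambda^{k-t}\quad\text{for all }k\ge t\ge0.$$
The constants depend only on $(d,\gamma,\kappa,\alpha,\lambda,\vartheta)$.

*Proof.* Step 1. Bound $P(k)$ in the Schatten norm. Let $\beta=\vartheta^2\gamma^2<1$ and $\rho=\kappa\nu/(1-\beta)$. Index the columns by $\omega=(j,t)$ with $t\in\mathbb T(k)$, and put
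$$G_{i\omega}=\vartheta^{k-t}W_i^{1/2}(k)H_{ij}(k,t),\qquad N_{i\omega}=N_{ij}(k,t).$$
By (12), $\mathfrak P(G,N)=W^{1/2}(k)P(k)W^{1/2}(k)$. Let $G^+=\tilde FG$, where $\tilde F=W^{1/2}(k+1)F(k)W^{-1/2}(k)$ has norm at most $\gamma$ by (1).

By Lemma A1, replacing $K_i(k+1)$ with $L_i(k+1)$ in the formula for $P_i(k+1)$ can only increase it. Restoring the columns that leave the window can only increase it further. With (2), this gives
$$W^{1/2}(k+1)P(k+1)W^{1/2}(k+1)\le\vartheta^2\mathfrak P(G^+,N^+)+\kappa\nu I.\tag{13}$$
Put $V(k)=\|W^{1/2}(k)P(k)W^{1/2}(k)\|_p$. Then (13) and Proposition 1 yield
$$V(k+1)\le\beta V(k)+\kappa\nu n^{1/p}.$$
Since $V(0)\le\kappa n^{1/p}$ and $W\ge I$, we obtain $\|P(k)\|_p\le V(k)\le\rho n^{2\alpha}$ for all $k$.

Step 2. Bound the responses inside the window. Let $t\in\mathbb T(k)$, and omit the arguments $(k,t)$. For any partitioned vector $u$, (12) gives
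$$\Big\|\sum_jH_{ij}u_j\Big\|^2\le\Big\|\sum_jN_{ij}^{-\theta}H_{ij}H_{ij}^\top\Big\|\sum_{j:N_{ij}>0}N_{ij}^\theta\|u_j\|^2\le\frac{\|P_i(k)\|}{\vartheta^{2(k-t)}}\sum_{j:N_{ij}>0}N_{ij}^\theta\|u_j\|^2.\tag{14}$$
Since $1/p+\theta=1$, Hölder's inequality and (10) give, for each $j$,
$$\sum_{i:N_{ij}>0}\|P_i(k)\|N_{ij}^\theta\le\|P(k)\|_p\,d^{\theta(k-t)}.$$
Summing (14) over $i$ therefore shows that
$$\|H(k,t)\|\le\sqrt\rho\,n^\alpha\chi^{k-t},\qquad\chi\triangleq d^{\theta/2}/\vartheta<\lambda.\tag{15}$$

Step 3. Extend the bound beyond the window. Let $T\ge2$ be the least integer with $\kappa\sqrt\rho\,n^\alpha\chi^{T-1}\le\lambda^T$. For $t\ge1$,
$$\Phi(k,t-1)=\Phi(k,t)\big(I-K(t)C(t)\big)A(t-1),$$
and $\Phi(k,t)(I-K(t)C(t))$ consists of columns of $H(k,t)$. Hence, for $k\ge T$,
$$\|\Phi(k,k-T)\|\le\kappa\|H(k,k-T+1)\|\le\lambda^T.$$
For $k-t\ge T$ we have $H(k,t)=\Phi(k,k-T)H(k-T,t)$. Induction on $k-t$ proves the theorem with $c=\sqrt\rho$. ∎

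**Remark 3.** With $\alpha=1/2$, $\vartheta=1$ and an infinite window, (11) is the exact local prediction covariance under unit white noise and unit initial covariance. The gain is then of the one-step optimal type used in [2] and [3]. Step 1 still applies and gives $\mathrm{Tr}\,P(k)\le\rho n$. Thus the white-noise variance averaged over the network carries no degree penalty. The limits in this paper concern worst-case errors.

In general, a subsystem stores up to $sT$ blocks. On lattice-like graphs, both this number and the overshoot stay bounded.

**Corollary 1.** Consider the LISs in $\mathcal C(d,\gamma,\kappa)$ for which $n_i\le\bar n$ and every row and column of $[N_{ij}(k,t)]$ has at most $b(k-t)$ nonzero entries, where $b(r)^{1/r}\to1$. Let $\gamma<\lambda<1$, $\alpha=1/2$ and $1/\lambda<\vartheta<1/\gamma$. Then there are $c$ and $T$, independent of $s$, such that $\|H(k,t)\|\le c\lambda^{k-t}$. Each subsystem stores at most $\sum_{r<T}b(r)$ blocks.

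*Proof.* Here $\theta=0$ and $p=1$. For a set $S$ of subsystems, put
$$V_S(k)=\sum_{i\in S}\mathrm{Tr}\big(W_i(k)P_i(k)\big),\qquad S^-=\bigcup_{i\in S}\mathbb N_i(k).$$
Apply Proposition 1 after setting to zero the block rows of $\tilde F$ outside $S$ and those of $G$ outside $S^-$. With (13), this gives
$$V_S(k+1)\le\beta V_{S^-}(k)+\kappa\nu\bar n|S|.$$
Iterating backward from $S=\{i\}$ shows that
$$\|P_i(k)\|\le\rho'\triangleq\kappa\nu\bar n\sum_{r\ge0}\beta^rb(r)<\infty.$$
By (14), $\|H(k,t)\|^2\le\rho'b(k-t)\vartheta^{-2(k-t)}$ inside the window. This is at most $c^2\chi^{2(k-t)}$ for any fixed $\chi\in(1/\vartheta,\lambda)$ and a suitable $c$. Step 3 of the previous proof applies with $c$ in place of $\sqrt\rho\,n^\alpha$. ∎

## V. A Lower Bound for All Designs

### A. Construction of the LIS

The construction gives a subsystem $M$ errors, of which its gain can cancel only one. Which one should have been cancelled is revealed afterwards.

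Fix an integer $M\ge3$, a prime $D\ge M$ and a number of rounds $J$. Let $h=\lceil\log_dD\rceil$, and let $\mathbb F$ be the field with $D$ elements. Let $\mathbb L$ be the set of the $MD$ lines
$$\{(f,b+\mu f):f\in\mathbb F\}\subset\mathbb F^2,\qquad b\in\mathbb F,\quad\mu\in\{1,\dots,M\}.$$
Each point $a\in\mathbb F^2$ lies on exactly one line $l_\mu(a)$ of slope $\mu$. Two distinct lines share at most one point. The LIS is determined by a sequence $\sigma=(\sigma_1,\dots,\sigma_J)\in\mathbb L^J$, and $\mu_r$ denotes the slope of $\sigma_r$.

Take $s\ge D(MD)^J$ subsystems with $n_i=2$ and $C_i(k)=[0,1]$, and take zero noise. A subsystem *holds* the number $y$ at time $k$ if the first component of $\hat e_i(k)$ is $\gamma^ky$. A number is kept or passed on by a block $A_{ij}=\gamma\,\mathrm{Diag}(1,0)$. The corresponding innovation is zero, so the gain has no effect in such a step. All blocks not specified below are zero. Subsystems without a label are called *idle*.

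Before round $r$, the labels are $(q,(l,u))$ with $q\in\mathbb F^{r-1}$, $l\in\mathbb L$ and $u\in\mathbb L^{J-r}$. The round has four stages.

1. **Copy** ($h$ steps). Each held number is copied along a tree of depth $h$ with $D$ leaves. In one step, a holder keeps its number and passes it to at most $d-1$ idle subsystems. The leaves of $(q,(l,u))$ are labeled $(q,l,u,a)$ with $a\in l$.
2. **Combine** (one step). For each $(q,a,u)$, let $y_\mu$ be the number held by $(q,l_\mu(a),u,a)$. One of these $M$ holders is relabeled $(q,a,u)$ and receives $y_\mu$ through the block $\gamma M^{-2}[\mu;1][1,0]$, for $\mu=1,\dots,M$. The others become idle. If $g$ is the first entry of its gain, it now holds
$$M^{-2}\sum_{\mu=1}^M(\mu-g)y_\mu.\tag{16}$$
3. **Wait** ($\tau$ steps). Every subsystem $(q,a,u)$ keeps its number.
4. **Select** (one step). Only the subsystems $(q,a,u)$ with $a\in\sigma_r$ keep their numbers. Each is relabeled $((q,f),u)$, where $f$ is the abscissa of $a$.

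Round $r$ uses at most $D^r(MD)^{J-r+1}\le s$ subsystems at a time. Labels are assigned to subsystems by a fixed rule, so the matrices before the selection step of round $r$ depend only on $\sigma_1,\dots,\sigma_{r-1}$. The last round ends at time
$$k_J=J(h+\tau+2),$$
and $A(k)=0$ for $k\ge k_J$.

**Proposition 2.** For every $\sigma$, this LIS belongs to $\mathcal C(d,\gamma,2D)$.

*Proof.* Every subsystem has at most $d-1$ out-neighbors. Outside the combination steps, $\|A(k)\|\le\sqrt D$. In a combination step, the nonzero block rows have disjoint column supports and Frobenius norm at most one, so $\|A(k)\|\le1$.

Let $L_i=[\mu_r;1]$ for the subsystems $(q,a,u)$ in the combination step of round $r$, and let $L_i=0$ otherwise. Then $\|L\|\le2D$. In every step, $F(k)$ reads only first components and produces zero second components.

Let $W_i(k)=2D\pi_i(k)I$, with the following weights $\pi_i(k)$.

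- Idle subsystems, and labeled subsystems between rounds, have weight $1$.
- The subsystem $(q,a,u)$ has weight $\pi_a=1$ if $a\in\sigma_r$, and $\pi_a=1/D$ otherwise.
- The leaf $(q,l,u,a)$ has weight $\pi_a/2$ if $l\ne\sigma_r$, and $1/(2D)$ if $l=\sigma_r$.
- Any other non-root vertex of a copying tree has the total weight of the leaves below it.

A line $l\ne\sigma_r$ contains at most one point of $\sigma_r$, so the leaves of its tree weigh at most $\frac12\big(1+\frac{D-1}D\big)\le1$ in total. For $l=\sigma_r$ they weigh $1/2$. Thus all weights lie in $[1/(2D),1]$, and $I\le W\le2DI$.

After dividing by $\gamma^2$, inequality (1) says that the weighted sum of squares of the held numbers does not increase under the gains $L$. This holds in a copying step, because children weigh at most as much as their parent in total. It is immediate in the waiting and selection steps. In a combination step, (16) with $g=\mu_r$ gives
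$$\pi_a\Big(M^{-2}\sum_\mu(\mu-\mu_r)y_\mu\Big)^2\le\frac{\pi_a}{M}\sum_{\mu\ne\mu_r}y_\mu^2\le\sum_{\mu\ne\mu_r}\frac{\pi_a}2y_\mu^2 .$$
For $\mu\ne\mu_r$ we have $l_\mu(a)\ne\sigma_r$, so the leaf holding $y_\mu$ has weight $\pi_a/2$. Each leaf is used in only one combination. Summing over $(q,a,u)$ proves (1). ∎

### B. Amplification of the error

A design can see which of the $M$ errors is largest and cancel that one. To control this effect, we track a negative moment, which is governed by the smallest errors.

**Proposition 3.** Let $\delta=1/\log_2(M-1)$. For every design with preview $\tau$, there are $\sigma\in\mathbb L^J$ and a coordinate vector $\hat e(0)$ such that
$$\mathrm E\|\hat e(k_J)\|^2\ge\gamma^{2k_J}\Big(\frac{D^{1-\delta}}{8M^5}\Big)^J.\tag{17}$$

*Proof.* Draw $\sigma_1,\dots,\sigma_J$ independently and uniformly from $\mathbb L$, independently of the seed. Because of the waiting stage, the gains in the combination step of round $r$ depend only on the seed and on $\sigma_1,\dots,\sigma_{r-1}$.

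Step 1. Define a potential. The initial labels are the words $\mathbf j=(j_1,\dots,j_J)\in\mathbb L^J$. After round $r$, the number held by $(q,u)$ is a linear combination of the initial numbers. Denote its coefficients by $\phi_r(q,u;\mathbf j)$. They vanish unless $(j_{r+1},\dots,j_J)=u$. Define
$$o_r(\mathbf j)\triangleq|\{t\le r:j_t=\sigma_t\}|,\qquad\psi_r(q,u)\triangleq\sum_{\mathbf j}D^{o_r(\mathbf j)}\phi_r(q,u;\mathbf j)^2,$$
so that $\psi_0=1$.

Let $a$ be the point of $\sigma_r$ with abscissa $f$, and let $g$ be the first gain entry of $(q,a,u)$. Write $\Psi_\mu=\psi_{r-1}(q,(l_\mu(a),u))$. The $M$ numbers in (16) involve disjoint sets of initial numbers, and $l_\mu(a)=\sigma_r$ exactly when $\mu=\mu_r$. Hence
$$\psi_r((q,f),u)=M^{-4}\Big(D(\mu_r-g)^2\Psi_{\mu_r}+\sum_{\mu\ne\mu_r}(\mu-g)^2\Psi_\mu\Big).\tag{18}$$

Step 2. Bound a negative moment. Define $\zeta>0$ by $D^\zeta=M-1$. Fix the seed, $\sigma_1,\dots,\sigma_{r-1}$ and $(q,a,u)$. This fixes $g$ and all $\Psi_\mu$. Denote the right side of (18) by $\Gamma(\mu_r)$.

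There is a set $\mathbb G$ of $M-1$ slopes with $|\mu-g|\ge1/2$. In particular, every $\psi_r$ is positive, by induction on $r$. If $\mu_r\in\mathbb G$, then
$$\Gamma(\mu_r)^{-\zeta}\le(4M^4)^\zeta D^{-\zeta}\Psi_{\mu_r}^{-\zeta}.$$
For the one remaining slope, $\Gamma(\mu_r)\ge\max_{\mu\in\mathbb G}\Psi_\mu/(4M^4)$, and so
$$\Gamma(\mu_r)^{-\zeta}\le\frac{(4M^4)^\zeta}{M-1}\sum_{\mu\in\mathbb G}\Psi_\mu^{-\zeta}.$$
Adding these bounds gives
$$\sum_{\mu=1}^M\Gamma(\mu)^{-\zeta}\le2\Big(\frac{4M^4}D\Big)^\zeta\sum_{\mu=1}^M\Psi_\mu^{-\zeta}.\tag{19}$$

Let $Z_r$ be the average of $\psi_r^{-\zeta}$ over all labels after round $r$. When $\sigma_r$ and $f$ are independent and uniform, the pair $(a,\mu_r)$ is uniform on $\mathbb F^2\times\{1,\dots,M\}$. When $(a,\mu)$ is uniform, $l_\mu(a)$ is uniform on $\mathbb L$. Averaging (19) over $(q,a,u)$ therefore yields
$$\mathrm E[Z_r\mid\text{seed},\sigma_1,\dots,\sigma_{r-1}]\le2(4M^4/D)^\zeta Z_{r-1}.$$
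We have $Z_0=1$ and $2^{1/\zeta}=D^\delta$. Jensen's inequality for the convex function $y\mapsto y^{-1/\zeta}$ now gives
$$\mathrm E\Big[D^{-J}\sum_{q\in\mathbb F^J}\psi_J(q)\Big]\ge(\mathrm EZ_J)^{-1/\zeta}\ge\Big(\frac{D^{1-\delta}}{4M^4}\Big)^J.\tag{20}$$

Step 3. Extract one LIS and one initial error. Let $\Lambda$ be the maximum over $\sigma$ and $\mathbf j$ of $\mathrm E_{\text{seed}}\sum_q\phi_J(q;\mathbf j)^2$. For every $\sigma$,
$$\sum_{\mathbf j}D^{o_J(\mathbf j)}=(D+MD-1)^J\le(2MD)^J.$$
The left side of (20) is thus at most $(2M)^J\Lambda$, which gives $\Lambda\ge(D^{1-\delta}/(8M^5))^J$. Take the maximizing pair $(\sigma,\mathbf j)$. Let $\hat e(0)$ be the first coordinate vector of the subsystem labeled $\mathbf j$. Then $\mathrm E\|\hat e(k_J)\|^2=\gamma^{2k_J}\Lambda$, and (17) follows. ∎

**Theorem 3.** Let $d\ge2$, $0<\gamma<1$, $\tau\ge0$ and $0<\epsilon<1$. There are $\kappa$ and $s_0$, depending only on $(d,\tau,\epsilon)$, with the following property. For every $s\ge s_0$ and every design with preview $\tau$, there exist an LIS in $\mathcal C(d,\gamma,\kappa)$ with $s$ two-dimensional subsystems, a unit initial error and a time $k\le(1+\epsilon)\log_dn$ such that, without noise,
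$$\mathrm E\|\hat e(k)\|^2\ge\gamma^{2k}n^{1-\epsilon}.$$

*Proof.* Choose $M$ with $\delta\le\epsilon/4$. Then choose a prime $D$ so large that
$$D^{\epsilon/4}\ge8M^6,\qquad h+\tau+2\le(1+\epsilon)\log_dD.$$
Put $\kappa=2D$, and let $J$ be the largest integer with $D(MD)^J\le s$. Then $k_J\le(1+\epsilon)\log_dn$. Since $n=2s<2D(MD)^{J+1}$,
$$\Big(\frac{D^{1-\delta}}{8M^5}\Big)^J\ge(MD)^{(1-\epsilon/2)J}\ge\Big(\frac n{2MD^2}\Big)^{1-\epsilon/2}.$$
The right side exceeds $n^{1-\epsilon}$ for large $s$. Propositions 2 and 3 give the result. ∎

**Remark 4.** The in-degrees above are at most $M-1$, regardless of $s$. They can be reduced to one by taking $n_i=M+1$ and measuring only the last component. Before each combination, the copies are delivered one at a time into separate unmeasured components, and each weight moves with its number. This adds $M-1$ steps per round, which is negligible as $D\to\infty$. Thus a bound on the in-degree does not remove the obstruction.

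**Remark 5.** A switching topology is not essential. For $d\ge3$, give every label at every step its own subsystem. Record the points $a$ in the labels instead of their abscissas, and use copying trees with at most $d-1$ children per vertex. All LISs of the family then live on one known acyclic graph with at most $d-1$ out-neighbors per vertex, and $\sigma$ only switches couplings off. Propositions 2 and 3 hold unchanged with $h=\lceil\log_{d-1}D\rceil$. The right side of (17) is unbounded in $J$, for suitable $M$ and $D$, whenever $\gamma\sqrt{d-1}>1$.

### C. The exact trade-off

**Corollary 2.** Fix $d\ge2$, $0<\gamma<1$ and $\tau\ge0$, and let $(\alpha,\lambda)\in[0,1/2]\times(0,1)$.

1. If $\lambda>\gamma d^{1/2-\alpha}$, then $(\alpha,\lambda)$ is achievable by a deterministic design without preview.
2. If $\lambda<\gamma d^{1/2-\alpha}$, then $(\alpha,\lambda)$ is not achievable.

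In particular, scalable stability is achievable if and only if $\gamma\sqrt d<1$. The infimum of the achievable overshoot exponents is
$$\alpha^*=\max\{0,\ \log_d(\gamma\sqrt d)\}.$$

*Proof.* Assertion 1 follows from (5), with Theorem 1 and $\vartheta_i=\sqrt d/\lambda$ for $\alpha=0$, and with Theorem 2 for $\alpha>0$.

For assertion 2, suppose that $(\alpha,\lambda)$ is achievable. The LIS with $A=\gamma I$ and $C=0$ shows that $\lambda\ge\gamma$. Fix $\epsilon$, and take $\kappa$ from Theorem 3. For all large even $n$, that theorem and (6) give
$$n^{1-\epsilon}\le c^2n^{2\alpha}(\lambda/\gamma)^{2k}\le c^2n^{2\alpha+2(1+\epsilon)\log_d(\lambda/\gamma)}.$$
Letting $n\to\infty$ and then $\epsilon\to0$ yields $\alpha+\log_d(\lambda/\gamma)\ge1/2$, which is $\lambda\ge\gamma d^{1/2-\alpha}$.

Consequently, some $\lambda<1$ is achievable with a given $\alpha$ exactly when $\gamma d^{1/2-\alpha}<1$. This proves the last two statements. ∎

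For example, with three out-neighbors per subsystem, scalable stability is achievable exactly when $\gamma<1/2$. For $\gamma=0.8$, the optimal overshoot exponent is $\log_41.6\approx0.339$.

**Remark 6.** The order of the quantifiers in Definition 3 matters. The bound $\kappa$ in Theorem 3 does not depend on $n$, but it grows with $\tau$ and $1/\epsilon$. The theorem makes no claim for small $\kappa$, or for a preview that is long compared with $\log\kappa$. It also does not cover estimators with dynamic states beyond those in (4), or gains that depend on the measurements. Pairs exactly on the curve $\lambda=\gamma d^{1/2-\alpha}$ are not decided by Corollary 2.

## VI. Conclusion

We compared causal local gains for time-varying LISs with block-diagonal designs made in hindsight. For worst-case errors, a fixed preview and unrestricted conditioning, the factor $\sqrt d$ in the DMRE is necessary for size-independent stability. It is a cost of not knowing the future couplings, and it remains when the gains are computed centrally. Beyond the threshold, stability is still possible with an overshoot polynomial in the network size, and the path-weighted estimator attains every pair strictly above the optimal trade-off curve. Whether the whole curve can be approached with messages of size independent of $n$ remains open.

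## Appendix

Both lemmas are known. Short proofs are included so that the argument can be checked in full.

**Lemma A1** [15]. Let $\bar P\ge0$ and $K=\bar PC^\top(C\bar PC^\top+I)^{-1}$. For every $L$,
$$(I-KC)\bar P(I-KC)^\top+KK^\top\le(I-LC)\bar P(I-LC)^\top+LL^\top.$$

*Proof.* The difference of the two sides is $(L-K)(C\bar PC^\top+I)(L-K)^\top\ge0$. ∎

**Lemma A2** [11], [12]. Let $\mathfrak T_z$ be linear maps on a space of complex block-diagonal matrices with fixed rectangular block sizes. Assume that $\mathfrak T_z$ is entire in $z$ and bounded on the strip $0\le\mathrm{Re}\,z\le1$. Assume also that, for all $Y$,
$$\|\mathfrak T_z(Y)\|_2\le\gamma\|Y\|_2\ \text{ if }\mathrm{Re}\,z=0,\qquad\|\mathfrak T_z(Y)\|\le\gamma\|Y\|\ \text{ if }\mathrm{Re}\,z=1.$$
Then $\|\mathfrak T_\theta(Y)\|_r\le\gamma\|Y\|_r$ for $0\le\theta<1$ and $r=2/(1-\theta)$.

*Proof.* Let $r'=2/(1+\theta)$ be the conjugate exponent. By duality, it suffices to show that $|\mathrm{Tr}(Z\,\mathfrak T_\theta(Y))|\le\gamma$ whenever $\|Y\|_r=\|Z\|_{r'}=1$ and $Z$ is block diagonal of the transposed shape. Take blockwise singular value decompositions $Y=U\Sigma V^*$ and $Z=\tilde U\tilde\Sigma\tilde V^*$, retaining only positive singular values. Define
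$$Y(z)=U\Sigma^{r(1-z)/2}V^*,\qquad Z(z)=\tilde U\tilde\Sigma^{r'(1+z)/2}\tilde V^*,\qquad\varphi(z)=\mathrm{Tr}\big(Z(z)\,\mathfrak T_z(Y(z))\big).$$
The function $\varphi$ is entire and bounded on the strip, and $Y(\theta)=Y$, $Z(\theta)=Z$. If $\mathrm{Re}\,z=0$, then $\|Y(z)\|_2=\|Z(z)\|_2=1$. If $\mathrm{Re}\,z=1$, then $\|Y(z)\|=\|Z(z)\|_1=1$. Thus $|\varphi|\le\gamma$ on both boundary lines, and Hadamard's three-lines theorem gives $|\varphi(\theta)|\le\gamma$. ∎
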